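\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}[thm]{Remark}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Near-Tight Message Complexity of Signature-Free\\ Rational Agreement with Static Crash Faults}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranchal-Pedrosa and Gramoli showed that, as far as the solvability of consensus goes, a Byzantine player can be traded for a crash player together with a rational player who profits from a disagreement. We ask whether the two sides of this trade also cost the same, and show that they do not.

We consider partial synchrony with a common clock, no cryptography and no payments. Among $n$ players, $k$ are rational and $t$ may crash. These types are fixed before the run, and $k\le(1-\gamma)n$ for a constant $\gamma>0$. We count the expected number of messages until decision when nobody deviates and the network happens to be timely.

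Our first result is a lower bound: a consensus protocol that is an exact $(k,t)$-crash-robust equilibrium needs $\Omega\big(n+nk/(n-k-2t)\big)$ messages. Our second result is a randomized protocol that matches this bound up to a factor $O(\log^3 n)$ whenever $k+2t<n$. The protocol can be forked with positive probability, but no attempt to fork it is profitable. Hence an exact equilibrium against $n/4$ rational and $n/4$ crash players takes $\tilde O(n)$ messages, while error-free tolerance of $n/4$ Byzantine players takes $\Omega(n^2)$. Given a public random string, we also determine the cost of $\epsilon$-equilibria up to polylogarithmic factors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A participant in a blockchain may gain from a fork and still lose if the system stops. Ranchal-Pedrosa and Gramoli~\cite{RG21} model such participants as rational players who rank a disagreement above an agreement, and an agreement above non-termination. They call a consensus protocol \emph{$(k,t)$-crash-robust} if no coalition of $k$ such players gains by deviating, even when $t$ other players may crash. They show that this requires $k+2t<n$, unless colluders are rewarded for betraying each other, which they call \emph{baiting}.

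They also give an exchange rate between fault types. A protocol that tolerates $x$ Byzantine players is $(x,x)$-crash-robust. Conversely, signatures turn an $(x,x)$-crash-robust protocol without baiting into one that tolerates $x$ Byzantine players, and they conjecture that the signatures can be dispensed with.

This exchange concerns solvability only. Byzantine players are also expensive: without signatures, error-free tolerance of $x$ of them takes $\Omega(nx)$ messages, even in runs with no fault~\cite{DR85}. The attack behind this bound creates a disagreement, which is exactly what rational players want. But against a randomized protocol the attack must guess random choices, and a rational player cares about what happens when the guess is wrong.

\emph{Is a rational player plus a crash player as expensive as a Byzantine player, or only as hard to tolerate?}

\paragraph*{Our result}
The answer depends on the \emph{slack}
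\[
s=n-k-2t\ \ge 1,
\]
the distance to the impossibility result of~\cite{RG21}. We work in partial synchrony with a common clock, without cryptography or payments, against an adversary that sees the whole past. The sets of rational and crash players are fixed before the run, and $k\le(1-\gamma)n$ for an arbitrary constant $\gamma>0$. The cost of a protocol is the expected number of messages until decision when nobody deviates and messages take one time unit. Robustness must hold for every delay bound. We prove that the optimal cost of an exact ($\epsilon=0$) crash-robust equilibrium is
\[
\tilde\Theta\Big(n+\frac{nk}{s}\Big),
\]
where the tilde hides polylogarithmic factors in $n$.

For $k=t=x$ this is $\tilde\Theta(n^2/(n-3x))$. At $n=3x+1$, the quadratic bound for Byzantine players carries over to rational ones. With $n=3x+s$ players the cost falls in proportion to $s$, while for $x=\Theta(n)$ the error-free Byzantine bound stays quadratic. In particular, no signature-free converse of the exchange can preserve cost at $\epsilon=0$.

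The lower bound (Theorem~\ref{thm:lower}) rests on an attack that carries no risk. The coalition simulates $s$ crash players, and the real ones are kept waiting. If the simulated players never need to speak to a correct player, then the real ones are free to take part in a second decision. Otherwise the simulated players appear to have crashed, and nobody learns that anything was tried.

The protocol (Theorem~\ref{thm:upper}) removes all such free attempts. A fork requires some correct player to adopt a false claim about the \emph{past}, which the coalition cannot make true afterwards. That player is then very unlikely ever to decide. The main tool is a sparse network that counts votes with additive error below $s/4$, for all but $s/4$ players, against every coalition. The networks have polynomial size and are part of the protocol's description. We obtain them by the probabilistic method.

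Finally, if the players share a public random string that is independent of their types, then the optimal cost of an $\epsilon$-equilibrium is
\[
\tilde\Theta\Big(n+\frac ns\min\{k,\log(1/\epsilon)\}\Big)
\]
(Corollary~\ref{cor:tight}). The quadratic cost at $s=1$ is therefore a price of exactness.

\subsection{Related work}
\label{sec:relwork}

Robustness to rational and faulty players is due to Abraham et al.~\cite{ADGH}, and the crash variant studied here is from~\cite{RG21}. Later work on players who want to fork concentrates on resilience. TRAP~\cite{TRAP} and SNARE~\cite{SNARE} use baiting, and pRFT~\cite{pRFT} uses penalties. Basilic~\cite{Basilic} gives the tight threshold for a mixture of Byzantine, deceitful and benign faults, a model close to the alive-but-corrupt faults of Malkhi et al.~\cite{MNR19}. These protocols rely on signatures. We know of no earlier bound that relates the cost of an equilibrium to the slack.

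The threat of not deciding is a standard deterrent in rational consensus~\cite{HV16}, and deterrence by likely detection underlies the covert adversaries of Aumann and Lindell~\cite{AL07}. The closest subquadratic result for rational players is that of Clementi et al.~\cite{Clementi}. Their fair consensus protocol is synchronous, is an equilibrium with high probability, and handles coalitions of size $o(n/\log n)$ whose members care about which value wins. Our equilibrium is exact, and it handles linear coalitions that want a disagreement and control message delays.

On the Byzantine side, King and Saia~\cite{KS11} observe that the bound of Dolev and Reischuk~\cite{DR85} extends to randomized protocols that never err. Subquadratic protocols accept an error probability~\cite{KS11,ACD19} or use cryptography~\cite{ACD19,HotStuff}. Lewis-Pye~\cite{LP26} shows that merely fixing the outcome of an agreement can be done with subquadratic communication. Bartusek et al.~\cite{BBKMP24} prove a bound of $\tilde\Theta(n^2/h)$ for synchronous computation with abort and $h$ honest parties. Their protocols may err, and they may abort when a party crashes.

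We borrow several techniques. Trees of committees joined by samplers come from King et al.~\cite{KSSV06}. Replacing shared randomness by a short list of fixed choices is Newman's argument~\cite{Newman}. Confirming the output of an underlying consensus protocol in a separate step appears in Civit et al.~\cite{ABC}, and our underlying protocol is Paxos~\cite{Paxos}.

\subsection{Roadmap}
Section~\ref{sec:model} fixes the model, and Section~\ref{sec:imp} proves the lower bounds. Section~\ref{sec:upper} builds the counting networks, then the protocol, and then compares rational and Byzantine players. Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}
\label{sec:model}

A set $N$ of $n$ players, each with a binary input, communicates over reliable authenticated channels. Time is $0,1,2,\dots$, and every player knows the time. At each time a player makes one move: it receives messages, makes a random choice among finitely many outcomes, may decide irrevocably, and sends messages. A \emph{scheduler} delivers each message after a delay between $1$ and $\Delta$, where the finite bound $\Delta$ is unknown to the players.

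This is partial synchrony with synchronous processors~\cite{DLS88}. The game of~\cite{RG21} has no common clock. Adding one strengthens our lower bounds, but it is an extra assumption for our protocol.

There are no signatures and no private setup. When we allow a \emph{public random string}, it is infinite, it is drawn after the types and inputs are fixed, and everybody can read it, including the adversary.

\paragraph*{Failure model}
Two disjoint sets are fixed before the run: the coalition $K$ of at most $k$ rational players, and the set $T$ of at most $t$ crash players. The other players are \emph{correct} and follow the protocol. A member of $T$ follows the protocol until the scheduler crashes it, if it ever does. The scheduler chooses which messages of its last move are sent.

As in~\cite{RG21}, the scheduler has complete information about the past, and the coalition knows all types. Neither sees future private random choices. The coalition and the scheduler can signal to each other~\cite[Section~6]{ADGH19}, so we treat them as a single \emph{adversary}.

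\paragraph*{Rational players}
The outcome of a run is determined by the correct players. It is a \emph{fork} if two of them decide differently, an \emph{agreement} if all of them decide the same value, and a \emph{stall} otherwise. Each member of $K$ receives $g$, $a$ or $-b$, respectively, where $g>a>0>-b$ are constants.

\paragraph*{Robustness}
A run is \emph{obedient} if all players outside $T$ follow the protocol. A protocol \emph{solves consensus} if, for all inputs, all $T$ and all schedulers, the following holds with probability one in obedient runs: all players outside $T$ decide the same value, and this value is some player's input. Following such a protocol gives the coalition exactly $a$, so the definition of~\cite{RG21} takes the following form.

\begin{defn}[$\epsilon$-$(k,t)$-crash-robustness]
A protocol is \emph{$\epsilon$-$(k,t)$-crash-robust} if it solves consensus and, for all inputs, all $K$ and $T$, and every adversary, the members of $K$ have expected utility at most $a+\epsilon$. For $\epsilon=0$ we call it \emph{$(k,t)$-crash-robust}.
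\end{defn}

A protocol is \emph{$x$-immune} if it solves consensus with probability one even when $x$ players behave arbitrarily.

\paragraph*{Cost}
The cost of an obedient run is the number of messages sent up to and including the time at which the last player outside $T$ decides. We write $\cost_\Delta(\sigma)$ for the supremum of the expected cost of protocol $\sigma$, over all inputs, all $T$ and all schedulers with bound $\Delta$. We write $\cost(\sigma)=\cost_1(\sigma)$.

\paragraph*{Conventions}
Throughout, $k,t\ge1$, $s=n-k-2t\ge1$, and $k\le(1-\gamma)n$ for a constant $\gamma>0$. Hidden constants depend only on $\gamma,a,b,g$. We use Hoeffding's inequality~\cite{Hoeffding}: the average of $m$ independent variables in $[0,1]$ deviates from its mean by at least $\theta$, in a given direction, with probability at most $e^{-2\theta^2m}$.

\section{Impossibility results}
\label{sec:imp}

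We first show that every group of $s$ players must send many messages. Fix a set $B$ of $t$ players and let $N'=N\setminus B$, so that $|N'|=k+t+s$. In the \emph{reference run}, which is obedient, all inputs are $0$, the players of $B$ are crashed from the start, and all delays are $1$.

\begin{lem}
\label{lem:phantom}
Let $\sigma$ be $\epsilon$-$(k,t)$-crash-robust, with or without a public random string. Let $X\subseteq N'$ and $Z\subseteq N\setminus X$ satisfy $|X|=s$ and $|Z|\le\min\{k,t-s\}$. In the reference run, the probability that $X$ sends only to $X\cup Z$, up to and including the time of the last decision, is at most $\epsilon/(g-a)$.
\end{lem}

\begin{proof}
Let $Y=Z\cap B$. Choose $K\subseteq N'\setminus X$ of size $k$ containing $Z\setminus B$, and let $A=N'\setminus(X\cup K)$, so that $|A|=t$. The crash players will be $T=X\cup Y$, and $|T|\le t$. The correct players are those of $A$ and of $B\setminus Y$, and both sets are nonempty.

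Fix a time $r$. Let $G_r$ be the event that, at some time $r'\le r$, all of $N'$ has decided and $X$ has addressed only $X\cup Z$ up to and including $r'$. It suffices to prove $\Pr[G_r]\le\epsilon/(g-a)$ for every $r$.

Call a message \emph{slow} if, when sent at time $e$, it is delivered at time $\max\{e+1,r+2\}$. We define two obedient runs.
\begin{itemize}
\item In $\mathcal E_0$, the inputs are $0$ in $N'$ and $1$ in $B$. Messages within $N'$ have delay $1$, and all others are slow. The players of $Y$ are crashed from the start. All of $X$ crashes at the first time one of its members would address a player outside $X\cup Z$, and at time $r+1$ at the latest. It sends nothing in that move.
\item In $\mathcal E_1$, all inputs are $1$, the players of $A$ are crashed from the start, and all messages are slow.
\end{itemize}
Each run has at most $t$ crashes. So, with probability one, all of $N\setminus(X\cup Y)$ decides a common value in $\mathcal E_0$, and all of $N\setminus A$ decides $1$ in $\mathcal E_1$. Until $X$ crashes, the players of $N'$ cannot tell $\mathcal E_0$ from the reference run. Hence $G_r$ has the same probability in both, and on $G_r$ the players of $A$ decide $0$ by time $r$.

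We now describe the attack. The real inputs are $0$ in $A$ and $1$ elsewhere. Up to time $r$, the adversary does the following.
\begin{itemize}
\item It simulates the roles of $K$ and $X$ in $\mathcal E_0$ and interacts with the real players of $A$ as in $\mathcal E_0$. It holds back the messages that these copies of $K$ address to $B$. No message needs to be forged, because the simulated $X$ sends only to $X\cup K\cup Y$, and $Y$ is crashed in $\mathcal E_0$.
\item It simulates the role of $K$ in $\mathcal E_1$ and holds back all messages of these second copies.
\item It delivers nothing to the real players of $B\cup X$, and nothing from them.
\end{itemize}
So far, the real players of $B\setminus Y$ behave as in both $\mathcal E_0$ and $\mathcal E_1$, and those of $X\cup Y$ behave as in $\mathcal E_1$. This remains true at time $r+1$, when the adversary checks whether $G_r$ has occurred. Let $D>r+2$ be a large time.

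If $G_r$ has not occurred, the adversary continues $\mathcal E_0$. It drops the second copies, sends the messages held back from the first copies, and crashes the real players of $X\cup Y$. What these players have sent is delayed until time $D$. Before $D$, every correct player has its view from $\mathcal E_0$.

If $G_r$ has occurred, then $A$ has decided $0$, and the adversary continues $\mathcal E_1$. It drops the first copies and sends the messages held back from the second copies. All undelivered messages to or from $A$ are delayed until time $D$. Before $D$, every player of $B\setminus Y$ has its view from $\mathcal E_1$.

From time $D$ on, all delays are $1$, so the scheduler respects the bound $\Delta=D$. Decisions in $\mathcal E_0$ and $\mathcal E_1$ take finite time with probability one. Therefore, up to an event whose probability vanishes as $D\to\infty$, the outcome is a fork on $G_r$ and an agreement otherwise. The expected utility of the coalition tends to $a+(g-a)\Pr[G_r]$, which must be at most $a+\epsilon$.
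\end{proof}

\begin{thm}
\label{thm:lower}
With or without a public random string, every $(k,t)$-crash-robust protocol has cost $\Omega(n+nk/s)$. For $0<\epsilon\le1/2$, every $\epsilon$-$(k,t)$-crash-robust protocol has cost
\[
\Omega\Big(n+\frac ns\min\Big\{k,\frac{\log(1/\epsilon)}{\log n}\Big\}\Big).
\]
\end{thm}

\begin{proof}
We start with the linear term. Fix the public string, if there is one. Let $Q_v$ be the set of players that, on input $v$, decide $v$ with positive probability without having received any message. For almost every string there are no distinct $p\in Q_0$ and $p'\in Q_1$, since otherwise a scheduler that delays all messages long enough would violate agreement. So for some $v$, with probability at least $1/2$ over the string, $|Q_v|\le1$. The run with no crash and all inputs equal to $v$ then has expected cost at least $(n-1)/2$.

If $s>t/2$, then $\gamma n\le 2t+s<5s$. Thus $k/s=O(1)$, and the linear term suffices. Assume now that $s\le t/2$. Then $t-s\ge t/2\ge(n-k)/5\ge\gamma k/5$.

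Let $0\le\ell\le\min\{k,t-s\}$ be an integer, and choose $\lfloor(n-t)/s\rfloor\ge n/(4s)$ disjoint blocks of size $s$ in $N'$. Suppose that the reference run costs less than $(\ell+1)\lfloor(n-t)/s\rfloor$. Then some block $X$ sends at most $\ell$ messages, so it sends only to $X\cup Z$ for some $Z\subseteq N\setminus X$ of size $\ell$. There are at most $n^{\ell+1}$ pairs $(X,Z)$. By Lemma~\ref{lem:phantom},
\begin{equation}
\label{eq:lower}
\Pr\Big[\text{the reference run costs less than }(\ell+1)\Big\lfloor\frac{n-t}{s}\Big\rfloor\Big]\le\frac{n^{\ell+1}\epsilon}{g-a}.
\end{equation}
For $\epsilon=0$, take $\ell=\min\{k,t-s\}$. For $\epsilon>0$, let $\ell^*=\lfloor\log_n((g-a)/(2\epsilon))\rfloor$. If $\ell^*\le0$, then $\log(1/\epsilon)=O(\log n)$ and the linear term suffices. Otherwise take $\ell=\min\{k,t-s,\ell^*-1\}$, which makes the right side of~\eqref{eq:lower} at most $1/2$.
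\end{proof}

For comparison, protocols that can never be forked get no benefit from slack. The next lemma is the bound of Dolev and Reischuk~\cite{DR85}, with the extension noted in~\cite{KS11}. We include its short proof in our model.

\begin{lem}
\label{lem:DR}
Let $\sigma$ solve consensus without a public random string. If no coalition of at most $k$ players can cause a fork with positive probability, then $\cost(\sigma)\ge n(k+1)/4$. In particular, this holds if $\sigma$ is $k$-immune, or if $\sigma$ is deterministic and $(k,t)$-crash-robust.
\end{lem}

\begin{proof}
Suppose that $\cost(\sigma)<n(k+1)/4$. For each $v\in\{0,1\}$, pick a run $\rho_v$ of positive probability that costs less than $n(k+1)/4$, with all inputs $v$, no crash and unit delays. Cut it at the last decision. Some player $p$ communicates with at most $k$ others in the two runs together. Let these others form $K$.

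Give input $0$ to $p$ and input $1$ to everybody else. The coalition replays $\rho_0$ to $p$ and $\rho_1$ to the other correct players. Any further message is delayed until both replays end. With positive probability, the random choices of the correct players match the replays. Since $n\ge k+2$, the result is a fork. If $\sigma$ is deterministic, this fork is certain and pays $g>a$.
\end{proof}

\begin{rem}[Types must be fixed in advance]
\label{rem:static}
If the adversary could choose a crash player during the run, exact robustness would cost $\Omega(nk)$ regardless of the slack. Indeed, suppose that in some crash-free run of positive probability with all inputs $0$, a player $p$ decides after hearing from at most $k$ players. These players replay that run to $p$. Towards everybody else they behave obediently, with all inputs $1$, as if $p$ had crashed at the start. If $p$ decides $0$ on time, there is a fork. Otherwise the adversary crashes $p$, and there is an agreement. Delaying the messages between $p$ and the other correct players, as in Lemma~\ref{lem:phantom}, makes this profitable. The same attack, with $T=\{p\}$, applies if the decisions of crash players count towards a fork.
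\end{rem}

\section{Matching the bound: deterrence with few messages}
\label{sec:upper}

Let $\delta=(n-k)/(20n)$. Then
\[
\gamma/20\le\delta<1/20,\qquad s\le n-k=20\delta n,\qquad t<10\delta n.
\]
A random sample will contain well under a $13\delta$ fraction of crash players, and well over a $13\delta$ fraction of players outside the coalition. Accordingly, the \emph{filter} of a list of $m$ nonnegative integers is the largest integer $y$ such that at most $13\delta m$ entries are smaller than $y$. If more than $13\delta m$ entries are at most $y$, then the filter is at most $y$.

\subsection{From votes to counts}
\label{sec:count}

Fix a binary tree of height $\lceil\log_2n\rceil$ whose leaves are the players and whose internal nodes have two children. Let $w_u$ be the number of leaves under node $u$. A \emph{network} with parameters $R$ and $\lambda$ consists of the following data.
\begin{itemize}
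\item Each node $u$ has $w_uR$ \emph{seats}, and each seat has a player as its \emph{owner}.
\item Each seat of an internal node has, for each child, an \emph{inner list} of $\lambda$ seats of that child.
\item Each player has an \emph{output list} of $R$ seats of the root.
\end{itemize}
Owners and list entries may repeat.

A \emph{count} on the network proceeds from the leaves upwards. Each participating player reports a bit to the owners of the seats of its leaf, and this report is the value of those seats. The owner of a seat reports the seat's value to the owners of the seats that list it, or to the players that list it. The value of a seat of an internal node is the sum of the filters of the reports on its two inner lists. A player outputs the filter of the reports on its output list. A report from a leaf player or a seat of $u$ is read as $0$ if it is missing or lies outside $\{0,\dots,w_u\}$.

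There are $O(nR\log n)$ seats, so a count takes $O(\log n)$ steps and $O(nR\lambda\log n)$ messages.

\begin{defn}[Sound and complete networks]
Let $|K|=k$. A network is \emph{sound for $K$} if there is a set $F$ of fewer than $s/4$ players, depending only on the network and $K$, with the following property. In every count, each player outside $K\cup F$ that produces an output outputs less than $k+y+s/4$, where $y$ is the number of players outside $K$ that participate with bit $1$. This must hold whatever $K$ sends, whoever abstains or crashes, and whichever messages are lost.

Let $|T|\le t$. A network is \emph{complete for $T$} if the following holds whenever all players outside $T$ participate obediently and their messages arrive in time. Each of them outputs at least the number of players outside $T$ with bit $1$.
\end{defn}

\begin{lem}
\label{lem:network}
There is a constant $C=C(\gamma)$ such that, for every $\xi\ge1$, some distribution on networks with
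\[
R=\lceil C(\ln n+\xi/s)\rceil,\qquad\lambda=\lceil C\ln(nR)\rceil
\]
has the following properties. For each $K$ of size $k$, the network is sound for $K$ with probability at least $1-e^{-\xi}$. For each $T$ of size at most $t$, it is complete for $T$ with probability at least $3/4$.
\end{lem}

\begin{proof}
All inequalities below hold for $C$ large enough. Choose all owners and list entries independently and uniformly, and consider the following property of the inner lists.
\begin{quote}
(E) For every node $u$, every child $u'$ of $u$, and every set $S$ containing at least a $16\delta$ fraction of the seats of $u'$, at most a $\delta$ fraction of the seats of $u$ have at most $13\delta\lambda$ entries of their $u'$-list in $S$.
\end{quote}
For fixed $S$, each seat of $u$ has so few entries in $S$ with probability at most $e^{-18\delta^2\lambda}$, independently of the others. Let $m=w_uR$. A union bound over $S$ and over the set of offending seats shows that (E) fails at $(u,u')$ with probability at most $4^me^{-18\delta^3\lambda m}\le e^{-R}$. There are fewer than $2n$ pairs $(u,u')$, so (E) holds with probability at least $1/2$. Our distribution is the one conditioned on (E). Under it, the owners and output lists are still uniform and independent of each other and of the inner lists.

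\emph{Soundness.} Fix $K$, and let $\alpha=4\delta^2R$. Call a node \emph{bad} if less than an $18\delta$ fraction of its seats are owned outside $K$. Nodes are bad independently, and $u$ is bad with probability at most $e^{-2\alpha w_u}$. Let $W$ be the sum of $w_u$ over the bad nodes. Then
\[
\mathbb E[e^{\alpha W}]\le\prod_u(1+e^{-\alpha w_u})\le\exp(2ne^{-\alpha})\le e.
\]
By Markov's inequality, $\Pr[W\ge s/4]\le e^{1-\delta^2Rs}\le e^{-\xi}/2$.

We define \emph{reliable} seats from the leaves upwards. Every seat of a bad node is reliable. A seat of any other node is reliable if its owner is outside $K$ and each of its inner lists, if it has any, has more than $13\delta\lambda$ reliable entries. By (E) and induction, at least an $18\delta-2\delta=16\delta$ fraction of the seats of every node are reliable.

Consider any count. Let $m_u$ be the number of leaves under $u$ that belong to $K$, or participate with bit $1$, or lie under a bad node of the subtree rooted at $u$. Here a leaf lies under itself. We claim that a report from a reliable seat of $u$ is read as at most $m_u$.
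\begin{itemize}
\item If $u$ is bad, then $m_u=w_u$, and no report is read as more than that.
\item If $u$ is a leaf that is not bad, the owner is outside $K$. It reports $1$ only if the player $u$ sent it $1$, and in that case $m_u=1$.
\item If $u$ is an internal node that is not bad, with children $u'$ and $u''$, then $m_u=m_{u'}+m_{u''}$. By induction, the two filters are at most $m_{u'}$ and $m_{u''}$.
\end{itemize}
At the root, $m_u\le k+y+W$.

Let $F$ be the set of players whose output list has at most $13\delta R$ reliable entries. Every player outside $K\cup F$ outputs at most $k+y+W$. Given the owners and the inner lists, players belong to $F$ independently, each with probability at most $e^{-18\delta^2R}\le e^{-2\alpha}$. The computation used for $W$ gives $\Pr[|F|\ge s/4]\le e^{-\xi}/2$. The network is sound for $K$ when both $W$ and $|F|$ are below $s/4$.

\emph{Completeness.} Fix $T$, and first ignore the conditioning. The probability that $T$ owns more than an $11\delta$ fraction of the seats of a given node is at most $e^{-2\delta^2R}$. Suppose this happens at no node. Then a list of length $m\in\{\lambda,R\}$ has more than $13\delta m$ entries owned by $T$ with probability at most $e^{-8\delta^2m}$. There are $O(nR\log n)$ inner lists and $n$ output lists, so with probability at least $7/8$ no list has that many. Conditioning on (E) at most doubles the failure probability.

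When no list has that many entries owned by $T$, induction shows that every seat of $u$ owned outside $T$ has value at least the number of leaves under $u$ that are outside $T$ and have bit $1$. The outputs satisfy the same bound at the root.
\end{proof}

\begin{cor}
\label{cor:family}
There are $8n$ networks, with $R=O((1+k/s)\log n)$ and $\lambda=O(\log n)$, such that every one of them is sound for every $K$ of size $k$, and for every $T$ of size at most $t$, at least half of them are complete for $T$.
\end{cor}

\begin{proof}
Draw $8n$ networks independently from Lemma~\ref{lem:network}, with $\xi=k\ln n+\ln(16n)$. Some network is unsound for some $K$ with probability at most $8n\cdot n^ke^{-\xi}=1/2$. For a fixed $T$, fewer than half are complete with probability at most $e^{-n}$. Since $n\ge4$, we have $1/2+2^ne^{-n}<1$.
\end{proof}

\subsection{From counts to agreement}
\label{sec:protocol}

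A count can mislead the players of $F$, so each player checks the result with a random poll before it decides. A poll alone does not deter. The coalition could invite a player to poll too early, fork if the sample is lucky, and otherwise get everybody to support that player's value. We therefore make the player commit first to a claim about an earlier time.

We use two independent instances of single-decree Paxos~\cite{Paxos}, through the following properties. A \emph{ballot} has a number and a leader who proposes a value. It takes a constant number of steps and $O(n)$ messages, all to or from the leader, and it may end with the leader announcing an outcome. Despite crashes and lost messages, all announced outcomes of an instance are equal to one proposed value. If the leader and a majority exchange their messages in time, and no higher ballot has started, then an outcome is announced. We rely on these properties in obedient runs only.

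Fix the networks of Corollary~\ref{cor:family}, indexed by $z\in\{1,\dots,8n\}$, and let
\[
\eta=\frac{a+b}{g+b}\in(0,1),\qquad q_j=\Big\lceil\delta^{-2}\ln\frac{2nj^2}{\eta}\Big\rceil,\qquad d_j=2^{\lfloor j/20\rfloor}.
\]
The protocol runs in phases $j=1,2,\dots$. Each phase has the same $O(\log n)$ steps, and each step of phase $j$ lasts $d_j$ time units. Messages are sent at the start of a step and carry its phase and step numbers. A message is discarded if it is malformed or is not delivered during the step it names. Each count has a \emph{tag}, and its participants ignore reports with other tags.

Each player has an \emph{estimate}, which is a bit, and a \emph{claim}, which is a triple $(j,z,v)$ of a phase, a network and a bit. Both start undefined and \emph{are written at most once}. Phase $j$ has six stages.
\begin{enumerate}
\item \textbf{Election.} Each player becomes a candidate with probability $1/n$. A candidate sends a uniformly random index $z$ to everybody. A player that receives exactly one such message takes the sender as its leader and $z$ as its network. All other players skip the phase.
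\item \textbf{Estimate.} A player that is its own leader runs a ballot of the first Paxos instance, numbered by $j$ and its identity, and proposes its input. Players take part only in their own leader's ballots. A player with no estimate takes the announced outcome as its estimate.
\item \textbf{First count.} A player with estimate $v$ participates with bit $1$ in a count on network $z$ with tag $(j,z,v)$. If it outputs at least $n-t$, it \emph{endorses} the triple $(j,z,v)$ and tells its leader.
\item \textbf{Claim.} A leader that is told by $n-t$ players that they endorse the same triple proposes this triple in a ballot of the second Paxos instance, numbered in the same way. A player with no claim takes the announced outcome $(j',z',v')$ as its claim, provided that $j'\le j$.
\item \textbf{Second count.} A player with claim $c$ participates in a count on network $z$ with tag $(j,z,c)$. Its bit is $1$ exactly when it has endorsed $c$. If it outputs at least $n-2t$, it \emph{vouches} for $(j,z,c)$.
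\item \textbf{Poll.} An undecided player with claim $c=(j',z',v')$ draws $q_j$ players independently and uniformly, and asks each whether it vouches for $(j,z,c)$. It decides $v'$ if at most $13\delta q_j$ of the draws fail to answer yes in time.
\end{enumerate}
Players keep taking part in the phases after they decide.

\begin{lem}
\label{lem:obedient}
The protocol solves consensus. In obedient runs, all players outside $T$ decide in expected time $O(\Delta\log n)$, and
\[
\cost_\Delta=O\big(n(1+k/s)\log^3n\,\log^2(2\Delta)\big).
\]
\end{lem}

\begin{proof}
In an obedient run, all estimates equal the outcome of the first Paxos instance, which is some player's input. All claims equal the outcome of the second instance, whose bit is an estimate. This gives agreement and validity.

For the analysis, let every player make all the random choices of every phase, whether or not it uses them. Call phase $j$ \emph{good} if
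\begin{enumerate}
\item[(i)] there is exactly one candidate, and it is outside $T$;
\item[(ii)] the candidate's network is complete for $T$; and
\item[(iii)] no player's sample has more than $13\delta q_j$ draws in $T$.
\end{enumerate}
Condition (i) has probability at least $1/(2e)$. Given (i), condition (ii) has probability at least $1/2$. Independently, (iii) fails with probability at most $ne^{-18\delta^2q_j}\le1/2$. So phases are good independently, each with probability at least $1/(8e)>1/22$.

Consider a good phase with $d_j\ge\Delta$, in which all messages arrive in time. The players outside $T$ form a majority and share a leader and a network. After Stage~2 they all hold the same estimate. By completeness they all endorse the same triple, so after Stage~4 they all hold the same claim $c$. This claim was proposed, in this phase or an earlier one, after $n-t$ players had endorsed it. At least $n-2t$ of those are outside $T$. By completeness again, all players outside $T$ vouch for $(j,z,c)$. By (iii), they have all decided by the end of the phase.

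We have $d_j\ge\Delta$ from some phase $j_0=O(\log(2\Delta))$ on. The probability that no phase in $[j_0,j_0+i)$ is good is at most $(21/22)^i$, which gives termination with probability one. Since $2^{1/20}\cdot21/22<1$, the expected time is $O(\Delta\log n)$.

Each candidate accounts for $O(n)$ messages in Stages 1 to 4 outside the count, and for the messages of two counts on its network. The expected number of candidates in a phase is at most one, independently of which earlier phases were good. So phase $j$ contributes $O(nR\lambda\log n+nq_j)$ messages in expectation, multiplied by the probability that no phase in $[j_0,j)$ is good. Summing over $j$ gives the bound.
\end{proof}

The next lemma is where rationality replaces messages. It bounds the probability of a fork by a multiple of the probability of a stall, however small both are.

\begin{lem}
\label{lem:deter}
For all inputs, all $K$ and $T$, and every adversary,
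\[
(1-\eta)\Pr[\mathrm{fork}]\le\eta\Pr[\mathrm{stall}].
\]
\end{lem}

\begin{proof}
Fix a set $K^+\supseteq K$ of size exactly $k$, and let $H=N\setminus K^+$. The members of $H$ follow the protocol until they crash. For each network $z$, let $F_z$ be the set given by its soundness for $K^+$.

Call a triple $c=(j',z',v')$ \emph{backed} if more than $(n-k)/2$ members of $H$ have written the estimate $v'$ by the end of Stage~2 of phase $j'$. Estimates are written once, so all backed triples have the same bit. A fork therefore requires a correct player to decide with an unbacked claim.

Let $c=(j',z',v')$ be unbacked. We first show that few members of $H$ endorse it. Endorsements of $c$ occur only in the count with tag $c$, in phase $j'$. The members of $H$ in that count have estimate $v'$, so there are at most $(n-k)/2=t+s/2$ of them. By soundness, a member of $H\setminus F_{z'}$ outputs less than
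\[
k+t+s/2+s/4<k+t+s=n-t
\]
and does not endorse $c$. Hence fewer than $s/4$ members of $H$ ever endorse $c$.

Now take any phase $j\ge j'$ and any network $z$. In the count with tag $(j,z,c)$, fewer than $s/4$ members of $H$ have bit $1$. By soundness, a member of $H\setminus F_z$ outputs less than $k+s/2<n-2t$ and does not vouch for $(j,z,c)$. Moreover,
\[
|H\setminus F_z|>(n-k)-s/4\ge15\delta n.
\]

Suppose that a correct player $p$ holds the claim $c$ and polls in phase $j$. Before $p$ draws its sample, the history already determines $c$, the fact that $c$ is unbacked, and the network $z$ of $p$. No draw in $H\setminus F_z$ answers yes. So, conditionally on any such history, $p$ decides in phase $j$ with probability at most
\[
e^{-8\delta^2q_j}\le\frac{\eta}{2nj^2}.
\]

Let $U$ be the event that some correct player takes an unbacked claim. Let $V\subseteq U$ be the event that some correct player decides with an unbacked claim. Each of the histories above lies in $U$, so summing over players and phases gives
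\[
\Pr[V]\le n\sum_{j\ge1}\frac{\eta}{2nj^2}\Pr[U]\le\eta\Pr[U].
\]
Every fork lies in $V$. On $U\setminus V$ there is no fork, and some correct player keeps an unbacked claim forever and never decides, so the outcome is a stall. Thus $\Pr[\mathrm{fork}]\le\eta\Pr[U]$ and $\Pr[\mathrm{stall}]\ge(1-\eta)\Pr[U]$.
\end{proof}

\begin{thm}
\label{thm:upper}
For $k+2t<n$ and $k\le(1-\gamma)n$, there is a $(k,t)$-crash-robust protocol that uses no cryptography, no public random string and no payments, with
\[
\cost_\Delta=O\big(n(1+k/s)\log^3n\,\log^2(2\Delta)\big).
\]
Its messages in phase $j$ have $O(\log(nj))$ bits, and obedient runs decide in expected time $O(\Delta\log n)$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:obedient} gives consensus, the cost and the time. A message contains a constant number of phase numbers, step numbers, identities, indices and counters. The expected utility of a member of the coalition is
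\[
a+(g-a)\Pr[\mathrm{fork}]-(a+b)\Pr[\mathrm{stall}].
\]
Since $\eta/(1-\eta)=(a+b)/(g-a)$, Lemma~\ref{lem:deter} shows that this is at most $a$.
\end{proof}

\subsection{From exact to approximate equilibria}
\label{sec:eps}

The factor $k$ in Theorem~\ref{thm:upper} comes from the union bound over all coalitions in Corollary~\ref{cor:family}. With public randomness and $\epsilon>0$, it is enough to be sound for the actual coalition.

\begin{thm}
\label{thm:eps}
Let $e^{-k}\le\epsilon\le1/2$. With a public random string, there is an $\epsilon$-$(k,t)$-crash-robust protocol of cost $\tilde O(n+n\log(1/\epsilon)/s)$.
\end{thm}

\begin{proof}
Run the same protocol, but let everybody use in phase $j$ one network, read from a fresh part of the public string. It is drawn from Lemma~\ref{lem:network} with
\[
\xi_j=\max\{1,\ln(2j^2(g-a)/\epsilon)\}.
\]
Phases are still good independently with probability at least $1/22$, so the proof of Lemma~\ref{lem:obedient} applies. In phase $j$ we have $R=O(\log(nj)+\log(1/\epsilon)/s)$ and $\lambda=O(\log(nj))$, which gives the cost.

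Fix $K^+$ as in Lemma~\ref{lem:deter}. The probability that some network is unsound for $K^+$ is at most $\sum_je^{-\xi_j}\le\epsilon/(g-a)$. Conditionally on any string whose networks are all sound for $K^+$, the proof of Lemma~\ref{lem:deter} applies, and the expected utility is at most $a$. For any other string it is at most $g$. Overall it is at most $a+\epsilon$.
\end{proof}

Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:eps} now combine as follows. For $\epsilon<e^{-k}$ we use the exact protocol.

\begin{cor}
\label{cor:tight}
Let $k+2t<n$ and $k\le(1-\gamma)n$. The optimal cost of $(k,t)$-crash-robust consensus is $\tilde\Theta(n+nk/s)$, with or without a public random string. With such a string and $0<\epsilon\le1/2$, the optimal cost of $\epsilon$-$(k,t)$-crash-robust consensus is $\tilde\Theta\big(n+\frac ns\min\{k,\log(1/\epsilon)\}\big)$.
\end{cor}

\subsection{From rational players back to Byzantine players}
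\label{sec:gap}

We can now answer the question of the introduction.

\begin{cor}
\label{cor:gap}
Let $1\le x<n/3$, and allow neither cryptography nor a public random string. The optimal cost of $(x,x)$-crash-robust consensus is $\tilde\Theta\big(n^2/(n-3x)\big)$, while every $x$-immune protocol costs at least $n(x+1)/4$. For $x=\lfloor n/4\rfloor$, these bounds are $\tilde\Theta(n)$ and $\Omega(n^2)$.
\end{cor}

\begin{proof}
Apply Corollary~\ref{cor:tight} with $k=t=x$ and $\gamma=2/3$. Here $s=n-3x$ and $n/3\le s+x\le n$, so $n+nx/s=\Theta(n^2/s)$. The second bound is Lemma~\ref{lem:DR}.
\end{proof}

So any signature-free transformation from $(x,x)$-crash-robust protocols to $x$-immune protocols must, in the worst case, multiply the cost by $\tilde\Omega(n)$.

Corollary~\ref{cor:gap} also bears on the proof of the converse in~\cite[Lemma~4.4]{RG21}. That proof uses the principle that, without baiting, a coalition that is able to fork will choose to do so. The existence statement of that lemma is unaffected, but the principle does not extend to randomized protocols and forks of positive probability. Whenever our protocol costs less than $n(k+1)/4$, Lemma~\ref{lem:DR} shows that it can be forked. Yet it offers no reward, and no coalition gains by trying.

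\section{Conclusion \& Future Work}
\label{sec:con}

Without signatures, with a common clock and fixed types, and for coalitions that leave out a constant fraction of the players, exact crash-robust consensus costs $\tilde\Theta(n+nk/(n-k-2t))$ messages. The quantity $n-k-2t$, whose sign decides solvability without baiting, thus also sets the price. A rational player together with a crash player inherits the quadratic Byzantine bound at the resilience threshold, and is far cheaper away from it.

Several questions remain open. Our protocol uses the common clock to make claims refer to the past, and we do not know whether the same bound can be reached with short messages and no clock. We have not determined the cost when $n-k=o(n)$, nor the cost of $\epsilon$-equilibria without a public random string. Finally, it would be useful to have explicit counting networks and to close the polylogarithmic gaps.

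\end{document}
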